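# The highest ordering temperature of next nearest neighbour Ising antiferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how high the ordering temperature of the next nearest neighbour Ising antiferromagnet can be on graphs of maximum connectivity $C$. Mean field theory allows order only up to a temperature of about $C$, and existing rigorous criteria exclude it only above a multiple of $C^{4/3}$. We prove that the highest ordering temperature lies between multiples of $C\log C$ and $C\log^2C$. The lower bound comes from regular graphs on which a staggered magnetization locks to odd or to even integers, according to the value of $C$ modulo four. The odd case breaks spin symmetry, so a frustrated magnet can order at an arbitrarily large multiple of its mean field temperature. The upper bound holds for every Ising model in which each spin is coupled to at most $\Delta$ others. Above a constant times $\log^2\Delta$ times the mean field temperature, the susceptibility is bounded uniformly in the external fields and in the number of spins.

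## 1. Introduction

Competition between nearest and next nearest neighbour couplings usually lowers the temperature at which a magnet orders [1]. The natural reference is the mean field temperature $T_{\rm MF}$, the largest eigenvalue of the coupling matrix. Above it the mean field free energy is strictly convex, so that approximation has no transition of either first or second order. For lattice ferromagnets $T_{\rm MF}$ is a rigorous upper bound on the critical temperature [2]. The proof uses correlation inequalities that fail under frustration.

Raymond and Wong [3] studied the next nearest neighbour antiferromagnet on random graphs by the cavity method. They wrote its Hamiltonian as a sum of squares, and found parity effects that make the low temperature phases vary periodically with the connectivity $C$ and the coupling ratio $\lambda$. Their model is defined on any graph, with second neighbours coupled once for every path joining them. Their analysis concerns locally tree-like graphs, where multiple paths can be neglected.

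Several criteria guarantee paramagnetism on arbitrary graphs. Dobrushin's condition [4] and the spectral width condition [5, 6] both require a temperature of order $C^2$ in this model. Mikulincer and Sohn [7] allow one large negative eigenvalue, but here there can be extensively many. The strongest applicable criterion we know is that of Guo, Spielman and Zhang [8], which requires a temperature of order $C^{4/3}$.

We ask for the highest temperature $T^*(C,\lambda)$ at which the model can order on graphs of maximum connectivity $C$. The corresponding question for planar ferromagnets was recently answered by Schürmann [9]. For fixed $\lambda$ and large $C$ we prove

$$\tfrac1{26}\,C\log C\;\le\;T^*(C,\lambda)\;\le\;c\,C\log^2C, \tag{1}$$

where $c$ is an absolute constant, although $T_{\rm MF}\le C+\lambda^2$ on every such graph. Thus the mean field bound fails by an unbounded factor. We also show that for arbitrary pair couplings it can fail by at most a squared logarithm of the number of couplings per spin. A factor $\log C$ between the bounds remains open.

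The mechanism of the lower bound is the pinning of an integer valued Gaussian field by its discreteness, known at all temperatures in three dimensions from the work of Göpfert and Mack [10]. The upper bound uses standard consequences of spectral independence [11–14] and a Hubbard–Stratonovich decomposition as in [5]. Reducing the connectivity by fixing spins was used by Chen and Feng [15], who assume a coupling bound for the full model. Here the bound for the full model is what has to be proved.

In section 2 we define the model and its ordering temperature. In section 3 we construct the graphs and prove the lower bound. In section 4 we develop a rigorous cavity argument, and in section 5 we deduce the upper bound from it. Section 6 discusses what remains open. Two appendices prove the variance and interpolation inequalities used in section 4.

## 2. The Model

Let $G$ be a finite simple graph with vertex set $V$, $N=|V|$, adjacency matrix $A$ and connectivities $C_i\le C$. The Hamiltonian of [3] for spins $S_i=\pm1$ is, up to a constant,

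$$H(S)=\frac12\sum_{i\in V}\Big(\lambda S_i+\sum_{j}A_{ij}S_j\Big)^2 . \tag{2}$$

Equivalently $H=-\frac12S^TJS+\text{const}$, where

$$J={\rm diag}(C_i+\lambda^2)-(A+\lambda I)^2 .$$

This matrix has zero diagonal and at most $C^2$ non-zero entries in each row. Its largest eigenvalue satisfies $T_{\rm MF}\le C+\lambda^2$. The Gibbs measure at temperature $T$ in a field $h\in\mathbb R^V$ is proportional to $\exp(-H(S)/T+h\cdot S)$.

### 2.1. The ordering temperature

Let $\Sigma$ be the covariance matrix of the spins, and put $d_i=\Sigma_{ii}\le1$ and $D={\rm diag}(d_i)$. The susceptibility $\chi(G,T)$ is the supremum over $h$ of the largest eigenvalue of $\Sigma$. We define

$$T^*(C,\lambda)=\sup\{T:\ \sup\nolimits_G\chi(G,T)=\infty\},$$

with $G$ ranging over graphs of maximum connectivity at most $C$.

Bounded $\chi$ excludes ferromagnetic and modulated order. It also excludes spin glass order, since at zero field the mean square overlap of two replicas is $N^{-2}{\rm Tr}\,\Sigma^2\le\chi^2/N$.

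Theorem 3 of [8] states that if the entrywise matrix $\tanh(J/T)$ has largest eigenvalue $1-\eta<1$, then Glauber dynamics has spectral gap at least $\eta/N$ in every field. This bounds $\chi$. The eigenvalue in question is at most

$$\frac{C+\lambda^2}{T}+\frac1{3T^3}\max_i\sum_j|J_{ij}|^3 .$$

For fixed $\lambda$ the sum is $O(C^4)$, which gives $T^*=O(C^{4/3})$. Without loops of length four the sum is $O(C^2)$, and order is excluded above $(1+o(1))C$. Short loops are therefore necessary for the lower bound in (1).

### 2.2. Auxiliary Hamiltonian

For the upper bound we use a larger class of models. Let $K=B^TB$ be a positive semidefinite matrix indexed by $V$, write $b_i$ for the columns of $B$, and put

$$\mu_{K,h}(S)\propto\exp\big(-\tfrac12S^TKS+h\cdot S\big).$$

Every Ising model has this form, with $K=(T_{\rm MF}I-J)/T$ and $K_{ii}=T_{\rm MF}/T$.

Let $\partial i=\{j\ne i:K_{ij}\ne0\}$. In section 4 and the appendices, neighbours and distances refer to this interaction graph. Let $\mathcal K(\Delta,\alpha)$ be the class of positive semidefinite matrices, of any size, with $|\partial i|\le\Delta$ and $K_{ii}\le\alpha$ for all $i$. Its members satisfy $|K_{ij}|\le\alpha$ and $\|K\|\le\alpha(\Delta+1)$.

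We call $K$ *stable* if

$$\Sigma\preceq\tfrac32D\qquad\text{and}\qquad B\Sigma B^T\preceq4I \tag{3}$$

in every field, and the same holds for every principal submatrix, using the corresponding columns of $B$. We call $K$ *strongly stable* if both constants can be replaced by $1.02$. Neither property depends on the choice of $B$. Conditioning on some spins gives the model of a principal submatrix in a new field, so both properties survive conditioning.

## 3. Special Connectivities

### 3.1. The graphs

Let $C=2M$ be even and at least four. By Marcus, Spielman and Srivastava [16] there are arbitrarily large connected simple bipartite $C$-regular graphs $\Gamma$ whose adjacency eigenvalues other than $\pm C$ have modulus at most $2\sqrt{C-1}$. Let $\Gamma$ have $n$ vertices, and let $\xi_v=\pm1$ mark its two sides.

Replace each vertex $v$ of $\Gamma$ by a group of $M$ vertices. Replace each edge $e$ by a link vertex, joined to all $2M$ vertices in the groups at its ends. The resulting graph $G$ is simple and $C$-regular, with $N=nC$. Define the staggered magnetizations

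$$x_v=\xi_v\sum_{i\in\text{group }v}S_i,\qquad \bar x=\frac1n\sum_vx_v .$$

Each $x_v$ lies in the lattice $\mathbb L=M+2\mathbb Z$.

The scale $C\log C$ can be anticipated as follows. The energy depends on the $x_v$ only through their differences, and each $x_v$ fluctuates about $\bar x$ with variance near $T/C$. Discreteness then produces a periodic potential for $\bar x$, of amplitude about $\exp(-\pi^2T/2C)$ per group. The entropy that favours $\bar x=0$ is only of order $\bar x^2/C$ per group. The periodic term dominates up to $T$ of order $C\log C$.

### 3.2. Locking of the staggered magnetization

**Theorem 1.** *Let $C$ be even and sufficiently large, and let $|\lambda|\le C^{1/4}$ and $C\le T\le\frac1{25}C\log C$. On the graphs above, at zero field,*

$$\mathbb P\big({\rm dist}(\bar x,\mathbb L)\ge\tfrac12\big)\le N\exp\big(C^2-NC^{-6/5}\big).$$

*Proof.* Put $\gamma=C^{-1/4}$, $\kappa=C/T$ and $q=e^{-\pi^2/(2\kappa)}$. Then $25/\log C\le\kappa\le1$ and $C^{-1/5}\le q\le0.01$.

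We first sum over the link spins $\sigma_e$. Put $\zeta_v=\sum_{e\ni v}\sigma_e$, and for $e=uv$ with $\xi_u=1$ put $x_e=x_u-x_v$. Up to a constant, (2) is

$$H=\frac12\sum_ex_e^2+\frac M2\sum_v\zeta_v^2+2\lambda\sum_ex_e\sigma_e .$$

The probability of $x$ is therefore proportional to

$$e^{-E(x)}\,\Xi(x)\prod_vw(x_v), \tag{4}$$

where

$$E(x)=\frac1{2T}\sum_ex_e^2,\qquad \Xi(x)=\Big\langle e^{-(2\lambda/T)\sum_ex_e\sigma_e}\Big\rangle,\qquad w(m)=\binom{M}{\frac{M+m}2}\Big/\binom M{\lceil M/2\rceil}.$$

The average is over link spins with weight $\exp(-\frac M{2T}\sum_v\zeta_v^2)$.

Link configurations with all $\zeta_v=0$ correspond to Eulerian orientations of $\Gamma$. Schrijver [17] proved that a loopless $2M$-regular graph on $n$ vertices has at least $(2^{-M}\binom{2M}M)^n$ of these. This is at least a fraction $(C+1)^{-n}$ of all orientations. The link measure thus has density at most $(C+1)^n$ relative to the uniform one.

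For $p\ge1$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ now give $\Xi^p\le(C+1)^n\exp(4p^2\lambda^2E/T)$. Symmetry gives $\Xi\ge1$. Taking $p=1/\gamma$,

$$1\le\Xi(x)\le(C+1)^{\gamma n}e^{4\gamma E(x)}. \tag{5}$$

Next, $E=\frac\kappa2x^T(I-A_\Gamma/C)x$. The matrix in brackets has eigenvalue $0$ on constants and $2$ on $\xi$, and its other eigenvalues lie in $[1-\gamma,1+\gamma]$. Hence for every real $a$,

$$\frac{\kappa(1-\gamma)}2\sum_v(x_v-\bar x)^2\le E(x)\le\frac{\kappa(1+\gamma)}2\sum_v(x_v-a)^2+\frac\kappa{2n}(\xi\cdot x)^2 . \tag{6}$$

For $2\le m\le M/2$,

$$\log\frac{w(m-2)}{w(m)}=\log\frac{M+m}{M-m+2}\le\frac{m^2-(m-2)^2}M .$$

So $w(m)\ge e^{-m^2/M}$ for $|m|\le M/2$, while $w\le1$ everywhere. Finally, Poisson summation gives

$$\sum_{m\in\mathbb L}e^{-t(m-a)^2/2}=\sqrt{\frac\pi{2t}}\Big(1+2\sum_{j\ge1}e^{-\pi^2j^2/(2t)}\cos\pi j(a-M)\Big). \tag{7}$$

There are at most $N$ possible values of $\bar x$. For a value $a$ at distance at least $\frac12$ from $\mathbb L$, the term $j=1$ in (7) is non-positive. Use (5) and (6) with $\kappa_-=(1-5\gamma)\kappa$, and then drop the constraint $\bar x=a$. The total weight (4) of the event in the theorem is at most

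$$N(C+1)^{\gamma n}\Big[\sqrt{\frac\pi{2\kappa_-}}\,(1+3q^4)\Big]^n . \tag{8}$$

To bound the normalization from below, choose $a\in\{0,1\}\cap\mathbb L$ and keep only configurations with all $|x_v|\le M/2$. Put $\kappa_+=(1+2\gamma)\kappa$. Since $x_v^2\le2+2(x_v-a)^2$, and $4/M\le\gamma\kappa$ for large $C$, each such configuration has weight at least

$$e^{-2n/M}\,e^{-\kappa(\xi\cdot x)^2/(2n)}\prod_ve^{-\kappa_+(x_v-a)^2/2}.$$

Under the product measure defined by the last factor, $\xi\cdot x$ has mean zero and variance at most $nM^2$. For large $C$ the terms $|m|>M/2$ contribute less than $1/M$ to (7). By Jensen's inequality the normalization is at least

$$e^{-C^2}\Big[e^{-2/M}\sqrt{\frac\pi{2\kappa_+}}\Big(1+2q-\frac1M\Big)\Big]^n . \tag{9}$$

The ratio of (8) to (9) is $Ne^{C^2}$ times the exponential of

$$n\big[\log(1+3q^4)-\log(1+2q)+O(C^{-1/4}\log C)\big].$$

For large $C$ this is at most $-nq\le-NC^{-6/5}$. ∎

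When $C\equiv2\pmod4$ the lattice $\mathbb L$ consists of the odd integers. The events $\bar x>\frac12$ and $\bar x<-\frac12$ then each have probability tending to $\frac12$ as $N\to\infty$. There is long range order, with

$$\chi\ge\frac{\mathbb E(n\bar x)^2}{nM}\ge(1-o(1))\frac N{2C^2}.$$

A spin flip changes $\bar x$ by at most $2/n$, so Glauber dynamics also has an exponentially small spectral gap.

## 4. Cavity method

Throughout this section $f=u\cdot S$ is a linear observable. For $P\subseteq V$ let

$$\mathcal V(P)={\rm Var}\,\mathbb E[f\mid S_P]$$

be the variance explained by the spins in $P$. It increases with $P$.

The following inequalities are versions of known consequences of spectral independence [11–14]. Appendix A proves them with the constants we need.

**Lemma 1.** *Let $K\in\mathcal K(\Delta,\alpha)$ be stable, with $\Delta\ge3$, and let $F$ be any function of the spins.*

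*(a) If $W$ contains each site independently with probability $\theta$, then ${\rm Var}\,F\le\theta^{-3/2}\,\mathbb E\,{\rm Var}(F\mid S_{V\setminus W})$.*

*(b) If $F$ depends only on $S_U$, then ${\rm Var}\,F\le2|U|\sum_{j\in U}\mathbb E\,{\rm Var}(F\mid S_{U\setminus j})$.*

*(c) ${\rm Var}\,F\le6\sqrt\Delta\sum_j\mathbb E\,{\rm Var}(F\mid S_{V\setminus j})$.*

*(d) If the sets $U_i$ have size at most $L$, and each site lies in at most $L$ of them, then $\sum_i{\rm Var}\,\mathbb E[F\mid S_{U_i}]\le6\sqrt\Delta\,L^2\,{\rm Var}\,F$.*

### 4.1. The cavity response

Remove spin $i$, and give the other spins the weights

$$\exp\Big(-\frac12\sum_{j,l\ne i}K_{jl}S_jS_l+\sum_{j\ne i}h_jS_j+z\ell_i\Big),\qquad \ell_i=\sum_{j\in\partial i}K_{ij}S_j .$$

Let $\Phi_i(z)$ be the normalized mean of $f-u_iS_i$ under these weights. Conditioning on $S_i=\sigma$ corresponds to $z=-\sigma$. The response $v=D^{-1}\Sigma u$ therefore has components

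$$v_i=\frac{\mathbb E[f\mid S_i=1]-\mathbb E[f\mid S_i=-1]}2=u_i-\frac12\int_{-1}^1\Phi_i'(s)\,ds . \tag{10}$$

**Lemma 2.** *If $\alpha(\Delta+1)\le0.01$, every $K\in\mathcal K(\Delta,\alpha)$ is strongly stable.*

*Proof.* We have $\Phi_i'(s)=\sum_{j\in\partial i}K_{ij}d_jv_j$, with $d_j$ and $v_j$ evaluated in the cavity system. Induction on the number of spins in (10) gives $\|v\|_\infty\le\|u\|_\infty/(1-\alpha\Delta)$. The eigenvalues of $D^{-1}\Sigma$ are thus at most $1.02$. It follows that $\|B\Sigma B^T\|\le1.02\|K\|\le1$. ∎

**Lemma 3.** *Let $K\in\mathcal K(\Delta,\alpha)$ be stable, with $\alpha\le1/16$. Put $R=1/(4\sqrt\alpha)$ and $I_i=\mathcal V(\partial i\cup\{i\})-\mathcal V(\{i\})$, and let $\sigma$ be a most likely value of $S_i$. Then $\Phi_i$ is analytic for $|z|\le R$, and there*

$$|\Phi_i(z)-\Phi_i(-\sigma)|\le8\sqrt{I_i}.$$

*Proof.* Let $\nu$ be the measure conditioned on $S_i=\sigma$, and let $\varphi=\mathbb E[f-u_iS_i\mid S_{\partial i}]$. By the Markov property $I_i=\mathbb E\,{\rm Var}(\varphi\mid S_i)$, so ${\rm Var}_\nu\varphi\le2I_i$.

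Write $z+\sigma=s+\mathrm it$, so that $|s|,|t|\le2R$, and put $\ell=\ell_i-\mathbb E_\nu\ell_i$. Then

$$\Phi_i(z)-\Phi_i(-\sigma)=\frac{\mathbb E_\nu[(\varphi-\mathbb E_\nu\varphi)e^{(s+\mathrm it)\ell}]}{\mathbb E_\nu e^{(s+\mathrm it)\ell}} .$$

By (3), $\ell$ has variance at most $4\alpha$ in every real field. Integrating twice gives $\log\mathbb E_\nu e^{2s\ell}\le8\alpha s^2\le2$. By Cauchy–Schwarz the numerator has modulus at most $e\sqrt{2I_i}$.

Apply $\cos x\ge1-x^2/2$ to the centred variable under the measure tilted by $e^{s\ell}$. The denominator has modulus at least $(1-2\alpha t^2)\mathbb E_\nu e^{s\ell}\ge\frac12$. Finally $2\sqrt2\,e<8$. ∎

### 4.2. Increasing the connectivity

Fixing half of the spins at random roughly halves the connectivity of the rest. In a large graph there are always exceptional sites where it does not. The next lemma controls their effect.

**Lemma 4.** *Let $K\in\mathcal K(\Delta,\alpha)$ be stable, with $\Delta\ge3$ and $\alpha\le1/16$. Let $U_i$ be the ball of radius two about $i$. For every $P\subseteq V$,*

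$$\sum_i\big[\mathcal V(P\cup U_i)-\mathcal V(P\setminus U_i)\big]\le10^4\Delta^9\,u^TDu .$$

*Proof.* Put $L=2\Delta^2$, which bounds the size of each ball. Lemma 1(d), applied conditionally on $S_P$, and (3) give

$$X:=\sum_i[\mathcal V(P\cup U_i)-\mathcal V(P)]\le9\sqrt\Delta\,L^2\,u^TDu .$$

Apply Lemma 1(b) to $\mathbb E[f\mid S_P]$, conditionally on $S_{P\setminus U_i}$, and sum over $i$. This gives

$$\sum_i[\mathcal V(P)-\mathcal V(P\setminus U_i)]\le2L^2\sum_{j\in P}[\mathcal V(P)-\mathcal V(P\setminus j)].$$

The term for $j$ on the right is the average of $d_jv_j^2$, evaluated conditionally on $S_{P\setminus j}$. In that conditional system, (10) and Lemma 3 give $|v_j-u_j|\le4\sqrt{I_j}$, so $d_jv_j^2\le2d_ju_j^2+32I_j$.

The conditional $d_j$ averages to at most the unconditional one, and $I_j$ averages to at most $\mathcal V(P\cup U_j)-\mathcal V(P)$. The sum in the lemma is therefore at most

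$$X+2L^2(2u^TDu+32X)\le589\sqrt\Delta\,L^4\,u^TDu\le10^4\Delta^9\,u^TDu. \qquad ∎$$

**Proposition 1.** *Let $\Delta\ge2000$ and $\alpha\le1/16$. If every member of $\mathcal K(2\Delta/3,\alpha)$ is strongly stable, then every member of $\mathcal K(\Delta,\alpha)$ is stable.*

*Proof.* We first suppose that $K\in\mathcal K(\Delta,\alpha)$ is stable, and show that (3) then holds with smaller constants.

Let $W$ contain each site independently with probability $\frac12$. Call $i$ *crowded* if $i\in W$ and more than $2\Delta/3$ of its neighbours are in $W$. By Hoeffding's inequality this has probability at most $e^{-\Delta/18}$.

For $s\in[0,1]$, form $P_s$ by adding each crowded site to $V\setminus W$ independently with probability $s$. Then

$$\frac d{ds}\mathbb E\,\mathcal V(P_s)=\sum_i\mathbb E\Big[\mathbb I(i\text{ crowded})\big(\mathcal V(P_s\cup\{i\})-\mathcal V(P_s\setminus i)\big)\Big].$$

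The difference on the right is at most $\mathcal V(P_s\cup U_i)-\mathcal V(P_s\setminus U_i)$, which is a function of $P_s\setminus U_i$. That set does not depend on the restriction of $W$ to $\partial i\cup\{i\}$, so it is independent of whether $i$ is crowded. Lemma 4 now gives

$$\mathbb E\,\mathcal V(P_1)-\mathbb E\,\mathcal V(P_0)\le10^4\Delta^9e^{-\Delta/18}\,u^TDu\le\frac{0.01}{\Delta+1}\,u^TDu .$$

With Lemma 1(a) it follows that

$${\rm Var}\,f\le2^{3/2}\Big(\mathbb E\,{\rm Var}(f\mid S_{P_1})+\frac{0.01}{\Delta+1}\,u^TDu\Big). \tag{11}$$

The submatrix on $V\setminus P_1$ belongs to $\mathcal K(2\Delta/3,\alpha)$ and so is strongly stable. Each site is outside $P_1$ with probability at most $\frac12$, and conditioning reduces $d_i$ on average. The first term in brackets in (11) is therefore at most $0.51\,u^TDu$, and we obtain $\Sigma\preceq1.48D$.

If $u=B^Tw$, the first term is at most $1.02|w|^2$, and $u^TDu\le(\Delta+1)|w|^2$. This gives $B\Sigma B^T\preceq3I$. The same argument applies to every principal submatrix.

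Now take any $K\in\mathcal K(\Delta,\alpha)$ and consider $tK$ for $0\le t\le1$. Changing $t$ to $t'$ changes every probability, and hence every variance, by a factor at most $\exp(|t-t'|\sum_{ij}|K_{ij}|)$. This is uniform in the field and the submatrix, so the two best constants in (3) are continuous in $t$.

At $t=0$ they equal $1$ and $0$. Whenever they are at most $\frac32$ and $4$, they are at most $1.48$ and $3$. The set of $t$ for which $tK$ is stable is thus non-empty, open and closed in $[0,1]$, and it contains $1$. ∎

### 4.3. Restoring strong stability

To repeat the last step we must recover the constant $1.02$. A slight increase in temperature achieves this.

**Proposition 2.** *Let $\Delta\ge3$ and $\epsilon=10^{-3}$, and let $k$ be an integer with $2^{1-k}\Delta^{5/2}\le\epsilon$. Put*

$$\alpha=\frac{\epsilon^3}{5k^2},\qquad\delta=\frac\epsilon k .$$

*If $K\in\mathcal K(\Delta,\alpha)$ is stable, then $(1-\delta)K$ is strongly stable.*

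*Proof.* Principal submatrices satisfy the same hypothesis, so it suffices to treat $\mu^*=\mu_{(1-\delta)K,h}$.

*Decomposition.* The Hubbard–Stratonovich transformation gives

$$\mu^*=\int\mu_y\,\rho(y)\,dy,\qquad\mu_y=\mu_{K,\,h+B^Ty},\qquad\rho(y)\propto Z(y)e^{-|y|^2/(2\delta)},$$

where $Z(y)$ is the partition function of $\mu_y$. From now on $\Sigma,D,v,\Phi_i,I_i$ refer to $\mu_y$, and we put $Q=\mathbb E_\rho\,u^T\Sigma u$.

The Hessian of $-\log\rho$ is $\delta^{-1}I-B\Sigma B^T\succeq(\delta^{-1}-4)I$. The Brascamp–Lieb inequality [18] therefore gives ${\rm Var}_\rho F\le(\delta^{-1}-4)^{-1}\mathbb E_\rho|\nabla F|^2$. For $F(y)=\mathbb E_{\mu_y}f$ we have $|\nabla F|^2=|B\Sigma u|^2\le4u^T\Sigma u$. Hence

$${\rm Var}_{\mu^*}f=Q+{\rm Var}_\rho F\le\frac Q{1-4\delta}. \tag{12}$$

*The cavity identity.* Fix $i$ and put $\nabla_i=b_i\cdot\nabla_y$. Replacing $y$ by $y+sb_i$ shifts the argument of $\Phi_i$ by $s$. With $g(y)=u_i-\Phi_i'(0)$, equation (10) becomes

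$$v_i=\frac12\int_{-1}^1g(y+sb_i)\,ds .$$

Let $p_\pm=\mu_y(S_i=\pm1)$, and apply $\nabla_i$ to

$$F=p_+(u_i+\Phi_i(-1))+p_-(-u_i+\Phi_i(1)).$$

Since $\nabla_iF=(K\Sigma u)_i$ and $\nabla_ip_+=\frac12(K\Sigma)_{ii}$, the result is

$$u=(K+D^{-1})\Sigma u+r, \tag{13}$$

$$r_i=p_+g(y-b_i)+p_-g(y+b_i)-v_i-(K\Sigma)_{ii}v_i .$$

Without $r$, this would be the mean field formula $\Sigma=(K+D^{-1})^{-1}$.

By (3), $|(K\Sigma)_{ii}|\le2\sqrt\alpha\le\epsilon$. In terms of $\Omega(y)=\max_{|s|\le1}|g(y+sb_i)-g(y)|$, we have

$$|g-v_i|\le\Omega,\qquad|r_i|\le2\Omega+\epsilon|v_i|. \tag{14}$$

*The remainder.* Let $\|\cdot\|_i$ be the norm of $L^2(d_i(y)\rho(y)\,dy)$. Put $a_j=\|\nabla_i^jg\|_i$ and $\mathcal I_i=(\mathbb E_\rho I_i)^{1/2}$. The radius in Lemma 3 satisfies $R\ge4(k+1)/\epsilon\ge8$. Cauchy's estimate and the Taylor series of $\Phi_i'$ give

$$a_j\le(j+1)!\,R^{-j}\mathcal I_i\quad(j\ge1),\qquad\|\Omega\|_i\le\sum_{j\ge1}\frac{a_j}{j!}. \tag{15}$$

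The sum of the $\mathcal I_i^2$ is controlled only up to a power of $\Delta$, so the first bound in (15) is useful only for large $j$. We reach small $j$ by interpolation.

Write $Z=Z_++Z_-$ according to the value of $S_i$. Then $d_i\rho\propto Z_+Z_-Z^{-1}e^{-|y|^2/(2\delta)}$. Since $\log Z_\pm$ are convex,

$$-\nabla_i^2\log(d_i\rho)\le\frac\alpha\delta+4\alpha<\frac{\epsilon^2}{2k}.$$

Under this condition Appendix B shows that

$$a_j\le\epsilon^j\big(a_0+(2/\epsilon)^ka_k\big),\qquad0\le j\le k. \tag{16}$$

By (15) and $(k+1)!\le(k+1)^k$, we have $(2/\epsilon)^ka_k\le2^{-k}\mathcal I_i$. Use (16) for $j\le k$, and $a_j/j!\le4^{-j}\mathcal I_i$ for $j>k$. This gives

$$\|\Omega\|_i\le2\epsilon a_0+2^{-k-1}\mathcal I_i .$$

By (14), $a_0\le\|v_i\|_i+\|\Omega\|_i$. Hence $\|\Omega\|_i\le3\epsilon\|v_i\|_i+2^{-k}\mathcal I_i$, and

$$\|r_i\|_i\le7\epsilon\|v_i\|_i+2^{1-k}\mathcal I_i . \tag{17}$$

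*Summation over sites.* Lemma 1(d) gives

$$\sum_i\mathcal I_i^2\le6\sqrt\Delta(\Delta+1)^2Q\le\Delta^5Q .$$

Since $K\succeq0$,

$$\mathcal E:=\mathbb E_\rho\,(\Sigma u)^T(K+D^{-1})\Sigma u\ \ge\ \sum_i\|v_i\|_i^2 .$$

Take the scalar product of (13) with $\Sigma u=Dv$ and average. By (17) and the choice of $k$,

$$Q\ge\mathcal E-7\epsilon\mathcal E-\epsilon\sqrt{\mathcal EQ},$$

so $\mathcal E\le(1+9\epsilon)Q$. Cauchy–Schwarz also gives $Q^2\le\mathcal E\cdot\mathbb E_\rho\,u^T(K+D^{-1})^{-1}u$. Combining these with (12),

$${\rm Var}_{\mu^*}f\le1.02\;\mathbb E_\rho\,u^T(K+D^{-1})^{-1}u .$$

Now $(K+D^{-1})^{-1}\preceq D$ and $\mathbb E_\rho d_i\le{\rm Var}_{\mu^*}S_i$, which proves the first bound required for strong stability. The second follows from $B(K+D^{-1})^{-1}B^T\preceq I$. ∎

## 5. Results of the cavity method

### 5.1. General couplings

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $J$ be a symmetric $N\times N$ matrix with zero diagonal, at most $\Delta\ge3$ non-zero entries in each row, and largest eigenvalue $T_{\rm MF}$. If*

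$$T\ge c_0\,T_{\rm MF}\log^2\Delta,$$

*then in every field the Ising model with Hamiltonian $-\frac12S^TJS$ satisfies $\Sigma\preceq1.02D$. Its heat bath Glauber dynamics has spectral gap at least $1/(6\sqrt\Delta\,N)$.*

*Proof.* Take the least $k$ allowed in Proposition 2, with the corresponding $\alpha$ and $\delta$. Then $k=O(\log\Delta)$. Let $m\ge0$ be the least integer with $(2/3)^m\Delta\le2000$, and note that $m\le k$. Put

$$\Delta_j=(2/3)^{m-j}\Delta,\qquad\alpha_j=(1-\delta)^j\alpha,\qquad0\le j\le m .$$

We show by induction that every member of $\mathcal K(\Delta_j,\alpha_j)$ is strongly stable. For $j=0$ this is Lemma 2. If it holds for some $j<m$, Proposition 1 shows that every member of $\mathcal K(\Delta_{j+1},\alpha_j)$ is stable. This class is contained in $\mathcal K(\Delta,\alpha)$, so Proposition 2 gives the claim for $j+1$.

Finally $\alpha_m\ge(1-\epsilon)\alpha\ge1/(c_0\log^2\Delta)$ for a suitable $c_0$. The matrix $K=(T_{\rm MF}I-J)/T$ then belongs to $\mathcal K(\Delta,\alpha_m)$ and is strongly stable. The spectral gap is Lemma 1(c). ∎

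### 5.2. The next nearest neighbour model

**Theorem 3.** *The bounds (1) hold for all sufficiently large $C$ and all $|\lambda|\le C^{1/5}$.*

*Proof.* Theorem 2 with $\Delta=C^2$ gives $T^*\le4c_0(C+\lambda^2)\log^2C$, for every $\lambda$ and every $C\ge2$.

For the lower bound choose $C'\equiv2\pmod4$ with $C-3\le C'\le C$. By Theorem 1 the susceptibility is unbounded on $C'$-regular graphs at $T=\frac1{25}C'\log C'$. For large $C$ this exceeds $\frac1{26}C\log C$. ∎

## 6. Discussion

The highest ordering temperature of the model is $C$ times a factor between $\log C$ and $\log^2C$, up to constants. For arbitrary Ising models with $\Delta$ couplings per spin, the largest ratio of ordering temperature to mean field temperature likewise lies between multiples of $\log\Delta$ and $\log^2\Delta$. The constants are very far from optimal, and the results are asymptotic in the connectivity.

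The parity effects of [3] come from the number of spins in a single interaction. The effect found here comes from the number of vertices sharing a neighbourhood, and survives to much higher temperature. When four divides $C$, Theorem 1 locks $\bar x$ near an even integer, which is compatible with spin symmetry. We have not proved that the susceptibility is bounded in that case.

Theorem 2 does not assert insensitivity to all boundary conditions, and that stronger statement is false. A nearest neighbour ferromagnet on a finite tree has $T_{\rm MF}\le2\sqrt{\Delta-1}$, while on regular trees the boundary influences the root up to temperatures of order $\Delta$.

We expect $C\log C$ to be the true order in (1). One logarithm in the upper bound is the order $k$ of the interpolation (16), and Theorem 1 shows that one logarithm is unavoidable. The other arises because the temperature is raised at each of about $\log\Delta$ steps of the induction. Removing it by this method would require avoiding that accumulated loss, and also a replacement for Lemma 3 that reaches beyond the radius $\alpha^{-1/2}$.

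## Appendix A. Variance inequalities

We prove Lemma 1. Put $c_i={\rm Cov}(F,S_i)$. Cauchy–Schwarz for the covariance of $F$ with $(D^{-1}c)\cdot S$, together with (3), gives

$$\sum_i{\rm Var}\,\mathbb E[F\mid S_i]=c^TD^{-1}c\le\tfrac32{\rm Var}\,F. \tag{A.1}$$

The same holds under any conditioning.

(a) Let $\phi(W)=\mathbb E\,{\rm Var}(F\mid S_{V\setminus W})$, and let $\bar\phi(\theta)$ be its average over $W$. By (A.1),

$$\theta\bar\phi'(\theta)=\mathbb E\sum_{i\in W}[\phi(W)-\phi(W\setminus i)]\le\tfrac32\bar\phi(\theta).$$

Hence $\theta^{-3/2}\bar\phi(\theta)\ge\bar\phi(1)={\rm Var}\,F$.

(b) The case $|U|\le1$ is trivial. For $m=|U|\ge2$, reveal the spins of $U$ in uniformly random order. When $l$ remain, (A.1) shows that the next removes on average at most a fraction $3/(2l)$ of the conditional variance. Thus

$$\frac1m\sum_{j\in U}\mathbb E\,{\rm Var}(F\mid S_{U\setminus j})\ge{\rm Var}\,F\prod_{l=2}^m\Big(1-\frac3{2l}\Big)\ge\frac{{\rm Var}\,F}4\prod_{l=3}^m\frac{l-2}l=\frac{{\rm Var}\,F}{2m(m-1)} .$$

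(c) Use (a) with $\theta=1/(2\Delta)$. Given $S_{V\setminus W}$, the connected components of $W$ are independent. Tensorization of variance over components, followed by (b), gives

$$\phi(W)\le\sum_{j\in W}2|W_j|\;\mathbb E\,{\rm Var}(F\mid S_{V\setminus j}),$$

where $W_j$ is the component of $j$. Counting paths gives $\mathbb E[\,|W_j|\,\mathbb I(j\in W)]\le\theta\sum_{l\ge0}(\theta\Delta)^l=2\theta$. The resulting constant is $4\theta^{-1/2}\le6\sqrt\Delta$.

(d) Put $F_i=\mathbb E[F\mid S_{U_i}]$ and $Y=\sum_i{\rm Var}\,F_i={\rm Cov}(F,\sum_iF_i)$. By (c) and Cauchy–Schwarz,

$${\rm Var}\sum_iF_i\le6\sqrt\Delta\,L\sum_j\sum_{i:\,j\in U_i}\mathbb E\,{\rm Var}(F_i\mid S_{V\setminus j})\le6\sqrt\Delta\,L^2Y .$$

Hence $Y^2\le6\sqrt\Delta\,L^2\,Y\,{\rm Var}\,F$. ∎

## Appendix B. Interpolation between derivatives

We prove (16), which is a weighted form of the Landau–Kolmogorov inequality. Write $d_i\rho=e^{-\Psi}$, so that $\nabla_i^2\Psi\le\tau$ with $\tau=\alpha/\delta+4\alpha<\epsilon^2/(2k)$.

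The functions $\nabla_i^jg$ are bounded, since up to a constant they are joint cumulants of bounded variables. The weight has Gaussian decay, $\nabla_i\Psi$ grows at most linearly, and $\nabla_i^2\Psi$ is bounded. Integration by parts therefore produces no boundary terms.

The adjoint of $\nabla_i$ in $L^2(e^{-\Psi})$ is $\nabla_i^*=-\nabla_i+\nabla_i\Psi$, and $\nabla_i\nabla_i^*-\nabla_i^*\nabla_i$ is multiplication by $\nabla_i^2\Psi$. Hence $\|\nabla_i^*F\|_i^2\le\|\nabla_iF\|_i^2+\tau\|F\|_i^2$. For $j\ge1$ this gives

$$a_j^2=\langle\nabla_i^{j-1}g,\nabla_i^*\nabla_i^jg\rangle\le a_{j-1}\sqrt{a_{j+1}^2+\tau a_j^2}. \tag{B.1}$$

Put $\epsilon_l=\epsilon\sqrt{1-l/(2k)}$ and $\omega_j=\epsilon_1\cdots\epsilon_j$, with $\omega_0=1$. For $0\le j\le k$ we have $(\epsilon/2)^j\le\omega_j\le\epsilon^j$.

Suppose that $a_j/\omega_j$ has a positive maximum over $0\le j\le k$ at an interior index $j$. Then $a_{j-1}\le a_j/\epsilon_j$ and $a_{j+1}\le\epsilon_{j+1}a_j$, so (B.1) gives $\epsilon_j^2\le\epsilon_{j+1}^2+\tau$. This contradicts $\epsilon_j^2-\epsilon_{j+1}^2=\epsilon^2/(2k)$.

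Therefore $a_j\le\omega_j\max(a_0,a_k/\omega_k)$ for all $0\le j\le k$, which implies (16). ∎
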